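# The Hidden Stepsize of Restarted Conjugate Gradient Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted Conjugate Gradient Iterative Hard Thresholding (CGIHT) departs from Normalized Iterative Hard Thresholding (NIHT) only while the support is unchanged, yet it is observed to recover more signals. We ask how the solver used on a fixed support can influence which support is found. We show that on a support $T$ of size $k$, CGIHT tests the gradient outside $T$ with a hidden stepsize. Over a run of $k$ iterations these stepsizes average exactly to $\operatorname{tr}((A_T^*A_T)^{-1})/k$. For $m\times n$ Gaussian matrices with $k/m\to\rho$, this mean tends to the degrees of freedom correction $1/(1-\rho)$.

We draw three consequences, in exact arithmetic and for proportionally growing $k,m,n$. They concern row sparse signals, independent of the matrix, whose normalized rows have sufficiently large stable rank. First, for every $\rho<1$ and a class of orthogonally invariant matrices with densities, a run that finishes without changing support has found the signal, up to the noise level and an exponentially small fraction of the run's initial error. Second, for Gaussian matrices, equal row norms and stable rank $\gg\log n$, we give warm starts that trap NIHT forever once $\rho>0.2956\ldots$. From the same starts, for all but countably many $\rho$, CGIHT selects the true support after boundedly many iterations. Third, a safeguarded variant recovers the signal stably for every $\rho<1$, without knowing the spectrum of the ensemble. We do not prove that unmodified CGIHT always stops changing support.

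*Keywords:* Compressed Sensing, Row Sparse Approximation, Hard Thresholding Algorithm, Conjugate Gradient Method, Stable Points, Degrees of Freedom

## 1. Introduction

Compressed sensing recovers a high dimensional object from few linear measurements by assuming that the object is simple. For sparse objects the task has a combinatorial part, finding the support, and a linear part, fitting the coefficients. This manuscript concerns an interaction between the two.

Let $X\in\mathbb R^{n\times r}$ have exactly $k$ nonzero rows, indexed by $S$. Let $A\in\mathbb R^{m\times n}$ with $k<m<n$, and let $Y=AX+E$. With $\|\cdot\|$ the Frobenius norm, one seeks to solve
$$\min_{V\in\mathbb R^{n\times r}}\|Y-AV\|\quad\text{subject to $V$ having at most $k$ nonzero rows.}\tag{1.1}$$
The case $r=1$ is ordinary compressed sensing, and $r>1$ is row sparse approximation.

Hard thresholding algorithms for (1.1) alternate descent with the selection of $k$ rows. NIHT [8] takes one steepest descent step between selections. Hard Thresholding Pursuit (HTP) [16] solves the least squares problem on each support exactly. *CGIHT restarted*, due to Blanchard, Tanner and Wei [7], lies between them: it takes conjugate gradient (CG) steps for as long as the support is unchanged.

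One would expect its ability to recover to lie between theirs as well. The experiments in [7, Figs. 1 and 5] show otherwise. Its recovery region is larger than those of both NIHT and HTP, and its advantage over NIHT grows with $r$. The closely related *CGIHT projected* shows no such gain. The restricted isometry guarantees of [7] do not account for these differences. We therefore ask:

> How can the method used to solve a least squares problem on a fixed support change which support is found?

The answer lies in the part of the search direction outside the support. That part plays no role in the least squares problem, but it is seen by the thresholding step. There the CG recurrence sums nearly equal gradients and so builds up a large stepsize, whose mean is given by an exact trace formula. For sufficiently diverse rows and the random matrices defined below, this mean exposes a wrong support at every $\rho<1$. The formula and its consequences are stated in Sec. 2. Algorithms are compared in Sec. 3, and proofs are given in Sec. 4.

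## 2. Main Contributions: the hidden stepsize

We write $\|\cdot\|_2$ for the spectral norm. The columns of $A$ indexed by $T$ form $A_T$. For other matrices, subscripts that are sets or row indices select rows. A *principal support* of a matrix indexes $k$ rows of largest norm, and $\operatorname{Proj}_T$ sets the rows outside $T$ to zero.

Every support $T$ has $k$ elements. Let $\bar X$ be the least squares solution supported on $T$, and put
$$H=A_T^*A_T,\qquad \bar R=A^*(Y-A\bar X),\qquad f(T)=\|Y-A\bar X\|,\qquad \bar\omega(T)=\frac{\operatorname{tr}H^{-1}}{k}.$$
Note that $\bar R$ vanishes on $T$.

**Definition 2.1** (Stable support, after [9]). The support $T$ is *$\omega$-stable* if $\min_{i\in T}\|\bar X_i\|\ge\omega\max_{i\notin T}\|\bar R_i\|$, that is, if $T$ is a principal support of $\bar X+\omega\bar R$.

The larger $\omega$ is, the fewer supports are stable.

### 2.1 *The hidden stepsize of CGIHT restarted*

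---

**Algorithm 1** CGIHT restarted [7, Alg. 2]

**Initialization:** $T_{-1}=\emptyset$, $T_0$ a principal support of $A^*Y$, and $X_0=\operatorname{Proj}_{T_0}A^*Y$. A warm start $X_0$ supported on a set $T_0$ may be supplied instead.

**Iteration:** For $l=0,1,\dots$, **do**

1. $R_l=A^*(Y-AX_l)$; stop if $\operatorname{Proj}_{T_l}R_l=0$.
2. $\beta_l=0$ if $T_l\ne T_{l-1}$, and otherwise $\beta_l=\|\operatorname{Proj}_{T_l}R_l\|^2/\|\operatorname{Proj}_{T_l}R_{l-1}\|^2$.
3. $P_l=R_l+\beta_lP_{l-1}$.
4. $\alpha_l=\|\operatorname{Proj}_{T_l}R_l\|^2/\|A\operatorname{Proj}_{T_l}P_l\|^2$.
5. $W_l=X_l+\alpha_lP_l$.
6. $T_{l+1}$ is a principal support of $W_l$, and $X_{l+1}=\operatorname{Proj}_{T_{l+1}}W_l$.

---

NIHT is Alg. 1 with $\beta_l=0$ throughout. A *run* on $T$ is a maximal nonempty sequence of consecutive iterations carried out with $T_l=T$. Within a run we number the iterations from $0$, so that $X_0$ denotes its first iterate.

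A run is *complete* if the algorithm reaches $\bar X$ and stops without leaving $T$. The algorithm can also stop if its initial point, or a step that changes the support, is exactly a least squares solution. We make no claim about that degenerate event.

**Theorem 2.2** (Hidden stepsize and trace formula). *Let $A$ and $Y$ be arbitrary, and suppose $H\succeq aI$ and $\|A\|_2^2\le b$ with $a>0$. At iteration $j$ of a run on $T$,*
$$W_j=\bar X+\omega_j\bar R+D_j,\qquad \omega_j=\frac{\|\operatorname{Proj}_TP_j\|^2}{\|A\operatorname{Proj}_TP_j\|^2},\tag{2.1}$$
*where*
$$\|D_j\|\le\frac{4\sqrt b}{a}\,q^j\,\|A(X_0-\bar X)\|,\qquad q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$
*A run has at most $k$ iterations. If it has exactly $k$, then*
$$\frac1k\sum_{j=0}^{k-1}\omega_j=\bar\omega(T).\tag{2.2}$$

Thus the support is tested with the stepsize $\omega_j$ rather than $\alpha_j$. The mean (2.2) depends neither on the data nor on the starting point. For columns of unit norm it is at least $1$, by the inequality of arithmetic and harmonic means.

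For random matrices we let $m/n\to\delta\in(0,1)$ and $k/m\to\rho\in(0,1)$. The number $r\ge1$ may vary arbitrarily with $n$. An event has *overwhelming probability* if its probability is at least $1-e^{-cn}$ for all large $n$. Positive constants $c,C$ may change from line to line. They may depend on $\delta$, $\rho$, the ensemble and any stated tolerance, but not on $n$, $r$, $X$ or $E$.

**Definition 2.3** (Invariant ensemble). The random matrix $A$ belongs to an *invariant ensemble* if:

- (E1) $AO$ has the same law as $A$ for every orthogonal $O$;
- (E2) with overwhelming probability, the eigenvalues of $AA^*$ lie in a fixed interval $[a_0,b]$ with $a_0>0$;
- (E3) $\mathbb P(|g(A)-\mathbb Eg(A)|>t)\le2e^{-cnt^2}$ for all $t>0$ and all $g$ that are 1-Lipschitz in the Frobenius norm.

The *Gaussian ensemble*, with independent $\mathcal N(0,1/m)$ entries, is an example [11, 20]. So is $B\Gamma$, where $B$ is a deterministic square matrix with singular values bounded above and below, and $\Gamma$ is either Gaussian or uniformly distributed among matrices with orthonormal rows [22].

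**Theorem 2.4** (Where CGIHT restarted can finish). *Let $A$ belong to an invariant ensemble and have a Lebesgue density. Let $X$, $E$ and any warm start be deterministic, and fix $\varepsilon\in(0,1)$. With overwhelming probability, every complete run of Alg. 1 has $k$ iterations, and its support satisfies at least one of*
$$T\text{ is }(1-\varepsilon)\bar\omega(T)\text{-stable},\qquad\qquad f(T)\le e^{-cn}\|Y-AX_0\|.$$
*For the Gaussian ensemble, $\bar\omega(T)=1/(1-\rho)+o(1)$ uniformly in $T$, with overwhelming probability.*

Theorem 2.4 holds for every $r$, including $r=1$.

### 2.2 *Guarantees for row sparse approximation*

**Definition 2.5** (Row diversity). Let $U\in\mathbb R^{k\times r}$ consist of the nonzero rows of $X$, each scaled to unit norm. The *row diversity* of $X$ is the stable rank $d(X)=k/\|U\|_2^2$.

Parallel rows give $d(X)=1$. Independent random signs, as used in [7], give $d(X)\ge c\min(k,r)$ with overwhelming probability [23, Thm. 4.4.5]. Rescaling the rows does not change $d(X)$. The next two theorems therefore apply with $r$ bounded and with arbitrary row norms.

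**Theorem 2.6** (CGIHT restarted does not finish far from the signal). *For every $(\delta,\rho)\in(0,1)^2$ and every invariant ensemble with a density, there is a constant $d_0$ with the following property. Let $X$, $E$ and any warm start be deterministic, with $d(X)\ge d_0$. With overwhelming probability, every complete run of Alg. 1, with first iterate $X_0$, ends at a point satisfying*
$$\|\bar X-X\|\le e^{-cn}\|X_0-X\|+C\|E\|.$$

Theorem 2.6 does not exclude that Alg. 1 changes support forever. This is prevented by deferring the thresholding to the end of the run and adding a short fallback step.

---

**Algorithm 2** CGIHT deferred

**Initialization:** Any support $T_0$.

**Iteration:** For $l=0,1,\dots$, **do**

1. Run CG on $T_l$ to the end, without thresholding, to obtain $\bar X$ and $\bar R$.
2. Set $\omega=\bar\omega(T_l)$. This is the mean of the $\omega_j$ if CG took $k$ steps; otherwise compute the trace.
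3. Let $T'$ be a principal support of $\bar X+\omega\bar R$.
4. Let $T''$ be a principal support of $\bar X+\bar R/(2\|A\|_2^2)$.
5. Let $T_{l+1}$ be whichever of $T'$ and $T''$ has the smaller value of $f$.

---

**Theorem 2.7** (Recovery guarantee for CGIHT deferred). *For every $(\delta,\rho)\in(0,1)^2$ and every invariant ensemble, there are constants $d_0$ and $\mu<1$ with the following property. Let $X$ be deterministic with $d(X)\ge d_0$. With overwhelming probability, for all $E$, $T_0$ and $l$, the least squares solution on $T_l$ satisfies*
$$\|\bar X-X\|\le C\big(\mu^l\|X\|+\|E\|\big).$$
*If $E=0$, then $\bar X=X$ after at most $C\big(1+\log(\|X\|/\min_{i\in S}\|X_i\|)\big)$ iterations.*

No method can recover general signals when $\rho>1$, even if it is given $S$. The range of $\rho$ is therefore optimal.

### 2.3 *Discussion and prior art*

The closest earlier work is the stable point analysis of Cartis and Thompson [9]; see also the $L$-stationary points of Beck and Eldar [3]. For $r=1$ and Gaussian matrices, [9] rules out wrong stable points of IHT and NIHT in part of the phase space, using a lower bound on the explicit stepsize. We borrow its pairing of missed rows with false rows, and its union bound over supports. The new point is that for CGIHT the relevant stepsize is hidden and has the mean (2.2). The guarantees for row sparse hard thresholding in [5, 7] require small restricted isometry constants, and hence small $\rho$.

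The algebra of CG behind Theorem 2.2 goes back to Hestenes and Stiefel [18]. The concentration of CG on Wishart matrices was studied by Deift and Trogdon [13]. Falling back on a short step follows the spirit of the safeguard in [8].

The factor $1/(1-k/m)$ is familiar from the Onsager term of approximate message passing [15] and from debiasing the Lasso [4, 19]. Corrections adapted to rotationally invariant designs appear in [21]. In those works the correction is inserted deliberately. Theorem 2.2 shows that CGIHT generates it unprompted.

Other algorithms benefit from many vectors. Rank aware methods need only $m=k+1$ measurements when $X$ has rank $k$ [12], and $m\ge Ck(1+r^{-1}\log n)$ in a Gaussian model [6]. Dey and Donoho [14] show by state evolution that message passing with James–Stein shrinkage approaches $\rho=1$ as $r$ grows, for Gaussian matrices, while $\ell_{2,1}$ minimization does not. Theorem 2.7 reaches every $\rho<1$ with bounded $r$ for all invariant ensembles. It also gives exact recovery in finitely many iterations, from any initial support, and stability to arbitrary noise. We have not optimized $d_0$.

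## 3. Analytic Performance Comparisons

We now compare the unmodified algorithms from a common starting point. Here the hidden stepsize acts within a bounded number of iterations.

### 3.1 *Set-up*

Let $A$ be Gaussian and $E=0$. Let $X$ be deterministic, with nonzero rows of unit norm and $d(X)/\log n\to\infty$. Fix a wrong support $T$ with $|S\setminus T|/m\to\varsigma>0$.

Every algorithm starts from the least squares fit on $T$ to slightly perturbed data:
$$(X_0)_T=A_T^\dagger(Y+\epsilon\,\Xi),\qquad \epsilon>0,\qquad \epsilon^2mr\to0,$$
where $\Xi$ is an independent standard Gaussian $m\times r$ matrix. With $h_j=1+\rho+\dots+\rho^j$, define
$$\omega_c=\frac1{1-\rho}\sqrt{\frac{\varsigma}{1-\rho+\varsigma}},\qquad \hat\omega_j=\frac1{h_jh_{j+1}}\sum_{i=0}^j\rho^{j-i}h_i^2.\tag{3.1}$$
Then $\hat\omega_0=1/(1+\rho)$, $\hat\omega_j<1/(1-\rho)$, and $\hat\omega_j\to1/(1-\rho)>\omega_c$.

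CGIHT projected [7, Alg. 3] has a fixed parameter $\theta$. We need only that it takes an NIHT step whenever $\|R_l-\operatorname{Proj}_{T_l}P_l\|>\theta\|\operatorname{Proj}_{T_l}R_l\|$.

### 3.2 *Escape thresholds*

**Theorem 3.1** (Escape from a wrong support). *In the setting of Sec. 3.1, suppose $\omega_c\ne\hat\omega_j$ for all $j$. Let $j_*$ be the least $j$ with $\hat\omega_j>\omega_c$. With probability tending to one:*

1. *CGIHT restarted keeps $T$ in iterations $j<j_*$, and iteration $j_*$ selects exactly $S$.*
2. *If $\omega_c>1/(1+\rho)$, then NIHT and CGIHT projected never leave $T$, and converge to $\bar X\ne X$.*
3. *If $\omega_c>1$, then HTP with unit stepsize stops at $\bar X\neq X$.*

*If the inequality in 2 or 3 is strictly reversed, the algorithms named there select $S$ in their first iteration.*

For $T$ disjoint from $S$ we have $\omega_c=\sqrt\rho/(1-\rho)$. The hypothesis then excludes only countably many $\rho$, and the theorem gives:

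| Algorithm | Stepsize outside $T$ | Trapped on $T$ when |
|---|---|---|
| NIHT, CGIHT projected | $1/(1+\rho)$ | $\rho^3+\rho^2+3\rho>1$, i.e. $\rho>0.2956\ldots$ |
| HTP | $1$ | $\rho>(3-\sqrt5)/2=0.3819\ldots$ |
| CGIHT restarted | $\hat\omega_j\to1/(1-\rho)$ | never |

At $\rho=1/2$, for example, $\omega_c\approx1.41$ and $\hat\omega_0,\dots,\hat\omega_3\approx0.67,\,1.05,\,1.35,\,1.58$. The fourth iteration finds $S$. A least squares solve on $S$ would then return $X$; we do not prove that Alg. 1 itself retains $S$.

**Recommendation.** The rows of $P_l$ outside the support can look like wasted storage. They carry the hidden stepsize, and an implementation should keep them.

## 4. Proof of main results

### 4.1 *Proof of Theorem 2.2: the hidden stepsize*

Let $g_j$, $p_j$ and $F_j$ be the rows in $T$ of $R_j$, $P_j$ and $X_j-\bar X$. At the last iteration of the run, define $F_{j+1}=F_j+\alpha_jp_j$ before thresholding.

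On $T$ the run is CG for $H$ in the Frobenius inner product, so the following standard facts hold [17, 18]. The $p_j$ are $H$-conjugate, and $g_j\perp p_{j-1}$. Moreover
$$\|A_T(F_{j+1}-F_j)\|\le\|A_TF_j\|\le2q^j\|A_TF_0\|.$$
CG terminates after a number of steps equal to the degree of the minimal polynomial of $g_0$ under $H$. That degree is at most $k$.

Since $g_j=-HF_j$, we have $R_j=\bar R+A^*A_TH^{-1}g_j$. Step 3 of Alg. 1 then gives, by induction,
$$P_j=t_j\bar R+A^*A_TH^{-1}p_j,\qquad t_0=1,\quad t_j=1+\beta_jt_{j-1}.\tag{4.1}$$
Orthogonality gives $\|p_j\|^2=\|g_j\|^2+\beta_j^2\|p_{j-1}\|^2$. As $\beta_j=\|g_j\|^2/\|g_{j-1}\|^2$, the ratio $\|p_j\|^2/\|g_j\|^2$ obeys the same recurrence as $t_j$. Hence
$$t_j=\|p_j\|^2/\|g_j\|^2,\qquad \alpha_jt_j=\omega_j.$$
This proves (2.1) with
$$D_j=(X_j-\bar X)+A^*A_TH^{-1}(F_{j+1}-F_j).$$
Each of the two terms has norm at most $(\sqrt b/a)\|A_TF_j\|$, which gives the stated bound.

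If the run has $k$ iterations, the Krylov space of $g_0$ has dimension $k$. Then $H$ acts on it with each of its $k$ eigenvalues occurring once. The matrices $u_j=H^{1/2}p_j/\|H^{1/2}p_j\|$ form an orthonormal basis of this space, and $\omega_j=\langle u_j,H^{-1}u_j\rangle$. Summing over $j$ gives (2.2). ∎

### 4.2 *Proof of Theorem 2.4: where CGIHT restarted can finish*

The proof uses a uniform conditioning bound and the fact that CG almost surely does not terminate early. For a support $T$, write
$$\Pi_T=I-A_TA_T^\dagger,\qquad Z=X-\operatorname{Proj}_TX.$$
Thus $Z$ contains the missed rows of $X$.

**Lemma 4.1.** *For an invariant ensemble there is $a>0$ such that the event*
$$\Omega=\{aI\preceq AA^*\preceq bI,\ \text{ and }A_T^*A_T\succeq aI\text{ for all }T\}$$
*has overwhelming probability. For deterministic $X$, fix a singular value decomposition of each $Z$. With overwhelming probability, for every $T$ and every left singular vector $\xi$ of $Z$ with nonzero singular value,*
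$$\|\Pi_TA\xi\|^2\ge a.$$
*Consequently $\|\Pi_TAZ\|^2\ge a\|Z\|^2$.*

*Proof.* Condition on the event in (E2), and let $\Pi$ project onto the row space of $A$. By (E1) this space is uniformly distributed. For a fixed unit vector $x$ and small $\tau>0$, [10, Lem. 2.2] gives
$$\mathbb P(\|\Pi x\|\le2\tau)\le(4e\tau^2n/m)^{m/2}.$$
The unit sphere of a subspace of dimension at most $k+1$ has a $\tau$-net of size at most $(3/\tau)^{k+1}$. So $\|\Pi x\|\ge\tau\|x\|$ on the whole subspace, except with probability $(3/\tau)^{k+1}(C\tau)^m$. Since $m-k-1\ge cn$, this is at most $e^{-2n}$ for a small constant $\tau$.

Take a union bound over the at most $(k+1)2^n$ subspaces $\mathbb R^T$ and $\mathbb R^T+\mathbb R\xi$. On all of them $\|Ax\|^2\ge a\|x\|^2$, with $a=a_0\tau^2$. The claims follow because $\xi\perp\mathbb R^T$. ∎

**Lemma 4.2.** *If $A$ has a density, and $X$, $E$ and any warm start are deterministic, then almost surely every complete run has $k$ iterations.*

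*Proof.* Let $\mathbb F$ be the countable field generated by the entries of $X$, $E$ and the warm start. Almost surely the entries of $A$ are algebraically independent over $\mathbb F$.

Alg. 1 only performs rational operations and sets entries to zero. Hence all its iterates have entries in $\mathbb K=\mathbb F(A)$. The minimal polynomial of $g_0\ne0$ under $H$ therefore has coefficients in $\mathbb K$. It divides $\det(zI-H)$, so it suffices to show that this determinant is irreducible over $\mathbb K$.

Suppose not. By Gauss's lemma, $\det(zI-B^*B)$ then has a monic factor of some degree $1\le e<k$ whose coefficients are real polynomials in the entries of the $m\times k$ matrix $B$. Its second coefficient yields a polynomial $\psi(B)$ that, for every real $B$, is a sum of $e$ eigenvalues of $B^*B$.

The function $(O_1,O_2)\mapsto\psi(O_1BO_2)$ is continuous on the connected set $SO(m)\times SO(k)$ and takes finitely many values. It is therefore constant.

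For diagonal $B$ with entries $s_1,\dots,s_k$, the polynomial $\psi$ agrees at each point with one of the finitely many polynomials $\sum_{i\in Q}s_i^2$, $|Q|=e$. It must then agree with one of them identically. But right angle rotations on both sides exchange any two of the $s_i$. So this polynomial is symmetric, which is impossible for $1\le e<k$. ∎

*Proof of Theorem 2.4.* Work on $\Omega$ and on the event of Lemma 4.2. Consider a complete run. Every $\omega_j$ lies in $[1/b,1/a]$, and so does $\bar\omega=\bar\omega(T)$.

Let $j_0=\lfloor\varepsilon ak/(2b)\rfloor$. By (2.2),
$$\sum_{j\ge j_0}\omega_j\ge k\bar\omega-j_0/a\ge(1-\varepsilon/2)k\bar\omega.$$
Hence some $j\ge j_0$ has $\omega_j\ge(1-\varepsilon/2)\bar\omega$. Put $M=\max_i\|\bar R_i\|$. As $T$ is a principal support of $W_j$, (2.1) gives
$$\min_{i\in T}\|\bar X_i\|\ge(1-\varepsilon/2)\bar\omega M-2\|D_j\|.$$
If $T$ is not $(1-\varepsilon)\bar\omega$-stable, it follows that $\varepsilon\bar\omega M<4\|D_j\|$.

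Now $M\ge\|\bar R\|/\sqrt n\ge\sqrt{a/n}\,f(T)$, and $\|A(X_0-\bar X)\|\le\|Y-AX_0\|$. Therefore
$$f(T)\le C\sqrt n\,q^{j_0}\|Y-AX_0\|\le e^{-cn}\|Y-AX_0\|.$$
The Gaussian value of $\bar\omega(T)$ is established in Lemma 4.3 below. ∎

### 4.3 *Proofs of Theorems 2.6 and 2.7: the mean stepsize exposes wrong supports*

There are three steps. We show that the mean stepsize equalizes the error levels inside and outside $T$. We make this uniform over supports. We then deduce that each wrong support admits progress.

Write $\mathbb E_\Omega$ for expectation conditional on $\Omega$. The conditional law of $A$ is invariant under permutations and sign changes of its columns.

A function $g$ that is $L$-Lipschitz on $\Omega$ extends to an $L$-Lipschitz function on all matrices. Applying (E3) to the extension and using $\mathbb P(\Omega)\ge1/2$ gives, for $t\ge1$,
$$\operatorname{Var}_\Omega g\le\frac{CL^2}n,\qquad \mathbb P\Big(\Omega\cap\Big\{|g-\mathbb E_\Omega g|>\frac{CLt}{\sqrt n}\Big\}\Big)\le2e^{-t^2}.\tag{4.2}$$

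Let $\Sigma=A^*\Pi_TA$, and let $\varphi=\mathbb E_\Omega\Sigma_{jj}$ for $j\notin T$. This number depends on neither $T$ nor $j$. Since $\operatorname{tr}\Sigma\ge a(m-k)$, we have $c\le\varphi\le b$. Put $\omega_*=1/\varphi$.

Define an $n\times n$ matrix $K$ whose columns in $T$ vanish. For $l\notin T$, with $A^{(l)}$ the $l$th column of $A$, set
$$K_{il}=(A_T^\dagger A^{(l)})_i\quad(i\in T),\qquad K_{jl}=\omega_*\Sigma_{jl}-\delta_{jl}\quad(j\notin T).$$
Put $N=KZ$. Substituting $Y=A\operatorname{Proj}_TX+AZ+E$ shows that, on $\Omega$,
$$\bar X+\omega_*\bar R=X+N+\Delta,\qquad\|\Delta\|\le C\|E\|.\tag{4.3}$$
On $\Omega$, the matrices $H^{-1}$, $\Sigma$ and $K$ have spectral norm at most $C$. They are also $C$-Lipschitz functions of $A$ in the Frobenius norm, by the identity $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$.

Finally, let $v=\mathbb E_\Omega K_{jl}^2$ for distinct $j,l\notin T$, and let $\nu=\|Z\|_2+n^{-1/4}\|Z\|$.

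**Lemma 4.3.** *We have $v\le C/n$ and $\mathbb E_\Omega N=0$. For every row $i$, inside or outside $T$,*
$$\big|\mathbb E_\Omega\|N_i\|^2-v\|Z\|^2\big|\le C\nu^2/n.\tag{4.4}$$
*With overwhelming probability, $|\bar\omega(T)-\omega_*|\le C/\sqrt n$ for all $T$. For the Gaussian ensemble, both $\omega_*$ and $mv$ tend to $1/(1-\rho)$.*

*Proof.* Sign changes of columns, together with the definition of $\omega_*$, give $\mathbb E_\Omega K=0$. They also give $\mathbb E_\Omega K_{il}K_{il'}=0$ for $l\ne l'$. Hence
$$\mathbb E_\Omega\|N_i\|^2=\sum_l\|Z_l\|^2\,\mathbb E_\Omega K_{il}^2.$$
Exchangeability and $\|K\|_2\le C$ give $v\le C/n$, while (4.2) gives $\mathbb E_\Omega K_{jj}^2\le C/n$. This proves (4.4) for rows outside $T$.

Now fix $i\in T$ and $j\notin T$, and let $\Sigma'=A^*\Pi_{T\setminus\{i\}}A$. Block elimination gives, for $l\notin T$,
$$(H^{-1})_{ii}=\frac1{\Sigma'_{ii}},\qquad K_{il}=\frac{\Sigma'_{il}}{\Sigma'_{ii}},\qquad \Sigma_j=\Sigma'_j-\frac{\Sigma'_{ji}}{\Sigma'_{ii}}\,\Sigma'_i.$$
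On $\Omega$ we have $\Sigma'_{ii}\ge a$ and $\|\Sigma'\|_2\le b$. By exchangeability, $\mathbb E_\Omega(\Sigma'_{ij})^2\le C/n$. So the rows $\Sigma_j$ and $\Sigma_j'$ differ by $O(n^{-1/2})$ in $L^2$.

By (4.2), $\Sigma_{jj}=\varphi+O(n^{-1/2})$ in $L^2$. The same then holds for $\Sigma'_{jj}$ and, by exchangeability, for $\Sigma'_{ii}$. Writing $v_1=\mathbb E_\Omega K_{il}^2$, we obtain
$$(n-k)v_1=\varphi^{-2}\,\mathbb E_\Omega\|\Sigma'_i\|^2-1+O(n^{-1/2}),$$
$$(n-k-1)v=\varphi^{-2}\,\mathbb E_\Omega\|\Sigma'_j\|^2-1+O(n^{-1/2}).$$
The two expectations are equal by exchangeability. Thus $v_1-v=O(n^{-3/2})$, which proves (4.4) for rows in $T$.

The same argument gives $\mathbb E_\Omega\bar\omega(T)=\omega_*+O(n^{-1/2})$. The function $\bar\omega(T)$ is $C/\sqrt k$-Lipschitz on $\Omega$. Apply (4.2) with $t=2\sqrt n$ and take a union bound over $T$.

For Gaussian $A$ and distinct $j,l\notin T$, we have $\mathbb E\Sigma_{jj}=(m-k)/m$ and $\mathbb E\Sigma_{jl}^2=(m-k)/m^2$. These entries have bounded fourth moments, so conditioning on $\Omega$ changes both values by exponentially small amounts. ∎

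**Lemma 4.4.** *Fix $T$, a nonempty set $Q\subset\{1,\dots,n\}$ and $t\ge\sqrt{|Q|}$. On $\Omega$, except on an event of probability at most $4e^{-t^2}$,*
$$\Big|\|N_Q\|-\sqrt{v|Q|}\,\|Z\|\Big|\le\frac{Ct\nu}{\sqrt n},\qquad|\langle N_Q,X_Q\rangle|\le\frac{Ct\nu}{\sqrt n}\|X_Q\|.\tag{4.5}$$

*Proof.* The function $\|N_Q\|$ is $C\|Z\|_2$-Lipschitz on $\Omega$. By (4.2), its mean is within $C\nu/\sqrt n$ of its root mean square. By (4.4), the latter is within $C\nu\sqrt{|Q|/n}$ of $\sqrt{v|Q|}\,\|Z\|$. The function $\langle N_Q,X_Q\rangle$ has mean zero and is $C\|Z\|_2\|X_Q\|$-Lipschitz. Apply (4.2) to both. ∎

**Lemma 4.5.** *There are constants $\eta\in(0,1/2)$, $\mu<1$ and $d_0$ with the following property. If $X$ is deterministic and $d(X)\ge d_0$, then with overwhelming probability the following holds for all $T$ and $E$.*

*Let $|\omega/\bar\omega(T)-1|\le\eta$. Let $T'$ and $T''$ be any principal supports of $\bar X+\omega\bar R$ and $\bar X+\bar R/(2\|A\|_2^2)$, respectively. Then $f(T'')\le f(T)$, and*
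$$\min\{f(T'),f(T'')\}\le\mu f(T)\qquad\text{or}\qquad f(T)\le C\|E\|.\tag{4.6}$$
*Moreover, $\|\bar X-X\|\le C(f(T)+\|E\|)$.*

*Proof.* Work on the events of Lemmas 4.1 and 4.3. Taking $t=2\sqrt n$ and a union bound over at most $4^n$ pairs, we may also assume (4.5) for all $T$ and $Q$, with $Ct/\sqrt n$ replaced by $C$. We have
$$\sqrt a\,\|Z\|-\|E\|\le f(T)\le\sqrt b\,\|Z\|+\|E\|.\tag{4.7}$$
Since $\|\bar X-X\|\le C(\|Z\|+\|E\|)$, the last assertion follows.

Next let $L=2\|A\|_2^2$ and $W=\bar X+\bar R/L$. Every matrix $V$ satisfies
$$\|Y-AV\|^2\le f(T)^2-\|\bar R\|^2/L+L\|V-W\|^2.$$
Among matrices with at most $k$ nonzero rows, $V=\operatorname{Proj}_{T''}W$ minimizes the right side. Compare it with $\operatorname{Proj}_{(T\setminus D)\cup Q}W$, where $D\subset T$ and $Q\subset T^c$ have equal size. This gives
$$f(T'')^2\le f(T)^2-\|\bar R_Q\|^2/L+L\|\bar X_D\|^2.\tag{4.8}$$
Taking $D=Q=\emptyset$ proves $f(T'')\le f(T)$.

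Let $\eta'\le\eta$ be a small constant, to be chosen last. If $Z=0$ or $\|E\|>\eta'\|Z\|$, then (4.7) gives the second alternative in (4.6). Assume otherwise.

*Case 1: $\|Z\|_2\le\eta\|Z\|$.* For large $n$ we have $\nu\le2\eta\|Z\|$ and $|\omega-\omega_*|\le C\eta$. By (4.3), the matrix $\bar X+\omega\bar R$ is within $C\eta\|Z\|$ of $X+N$.

The sets $J_1=S\setminus T'$ and $J_2=T'\setminus S$ have equal size, and thresholding preferred $J_2$. Since $X$ vanishes on $J_2$, (4.5) gives
$$\|X_{J_1}+N_{J_1}\|\le\|N_{J_2}\|+C\eta\|Z\|\le\|N_{J_1}\|+C\eta\|Z\|.$$
Square this, and use $\|N_{J_1}\|\le C\|Z\|$ and the second part of (4.5):
$$\|X_{J_1}\|^2\le C\eta\|Z\|^2+C\eta\|Z\|\,\|X_{J_1}\|.$$
Thus $\|X_{J_1}\|\le C\sqrt\eta\,\|Z\|$. Applying (4.7) to both $T'$ and $T$ gives $f(T')\le f(T)/2$ once $\eta$ is small enough. Fix such an $\eta$.

*Case 2: $\|Z\|_2>\eta\|Z\|$.* Let $u$ be the leading right singular vector of $Z$, and let $w=Zu$. With $\tau=a\eta/(2b)$, define
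$$Q=\{j\in S\setminus T:\ |\langle U_j,u\rangle|>\tau\}.$$
Then $|Q|\le k/(d(X)\tau^2)$, and $\|w_{Q^c}\|\le\tau\|Z\|\le(\tau/\eta)\|w\|$.

Lemma 4.1 gives $\langle\Sigma w,w\rangle\ge a\|w\|^2$, and $\|\Sigma w\|\le b\|w\|$. Hence
$$\langle(\Sigma w)_Q,w_Q\rangle\ge\tfrac a2\|w\|^2,$$
and so $\|(\Sigma Z)_Q\|\ge a\eta\|Z\|/2$. Since $\bar R=\Sigma Z+A^*\Pi_TE$, for small $\eta'$ we obtain
$$\|\bar R_Q\|\ge a\eta\|Z\|/4.\tag{4.9}$$

Let $D$ index the $|Q|$ smallest rows of $\bar X$ in $T\setminus S$, and let $s=|T\setminus S|$. We claim that
$$\|\bar X_D\|\le\frac{a\eta}{16b}\|Z\|.\tag{4.10}$$
Let $s_0\in(0,1/2)$, and let $h$ denote the binary entropy in nats. At most $e^{2h(s_0)n}$ supports have $s\le s_0n$. Apply Lemma 4.4 to each of them, with the set $T\setminus S$ and $t^2=3h(s_0)n$. With overwhelming probability they all satisfy
$$\|\bar X_{T\setminus S}\|\le\|N_{T\setminus S}\|+C\|E\|\le C\big(\sqrt{h(s_0)}+\eta'\big)\|Z\|.$$
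This proves (4.10) for those supports, if $s_0$ and $\eta'$ are small. Fix such an $s_0$.

For $s>s_0n$, use $\|\bar X_{T\setminus S}\|\le C\|Z\|$ to obtain
$$\|\bar X_D\|^2\le\frac{C|Q|}{s}\|Z\|^2\le\frac{C\|Z\|^2}{d(X)\tau^2s_0}.$$
This proves (4.10) if $d_0$ is large.

Insert (4.9) and (4.10) into (4.8), using $L\le2b$:
$$f(T'')^2\le f(T)^2-\frac{a^2\eta^2}{64b}\|Z\|^2.$$
Since $f(T)\le(\sqrt b+1)\|Z\|$, this gives (4.6). ∎

*Proof of Theorem 2.6.* Apply Theorem 2.4 with $\varepsilon=\eta$. Suppose first that $T$ is $(1-\eta)\bar\omega(T)$-stable. Since $\bar\omega(T)\ge1/\|A\|_2^2$, it is also $1/(2\|A\|_2^2)$-stable. We may then take $T'=T''=T$ in Lemma 4.5, which forces $f(T)\le C\|E\|$.

Otherwise $f(T)\le e^{-cn}(\sqrt b\,\|X_0-X\|+\|E\|)$. In both cases the last assertion of Lemma 4.5 completes the proof, after decreasing $c$. ∎

*Proof of Theorem 2.7.* Lemma 4.5 and induction give
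$$f(T_l)\le\max\{\mu^lf(T_0),\,C\|E\|\},$$
and $f(T_0)\le\sqrt b\,\|X\|+\|E\|$. The error bound follows from the last assertion of the lemma. If $E=0$, then (4.7) shows that every $T\ne S$ has $f(T)\ge\sqrt a\min_{i\in S}\|X_i\|$. This gives the iteration count. ∎

### 4.4 *Proof of Theorem 3.1: escape from a wrong support*

All limits in this proof are in probability.

*The critical stepsize.* Here $\|Z\|_2^2\le k/d(X)$ and $\|Z\|^2=|S\setminus T|$. Apply Lemma 4.4 to every singleton $Q$, with $t=2\sqrt{\log n}$. Together with Lemma 4.3, this gives, uniformly in $i$,
$$\|(X+N)_i\|^2=\mathbf 1_{i\in S}+\sigma^2+o(1),\qquad\sigma^2=\frac{\varsigma}{1-\rho}.$$
Put $\kappa=(1-\rho)\omega$. By (4.3), the squared row norms of $\bar X+\omega\bar R$ tend to
$$1+\sigma^2\ \text{ on }S\cap T,\qquad\sigma^2\ \text{ on }T\setminus S,\qquad\kappa^2(1+\sigma^2)\ \text{ on }S\setminus T,\qquad\kappa^2\sigma^2\ \text{ elsewhere}.$$
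The principal support is therefore $T$ if $0<\omega<\omega_c$, and $S$ if $\omega_c<\omega\le1/(1-\rho)$. In both cases the margin is a positive constant, so perturbations of norm $o(1)$ do not affect the selection. Since $\|A(X_0-\bar X)\|\le\epsilon\|\Xi\|\to0$, the claims about HTP follow.

*The spectral measure.* We have $g_0=-\epsilon A_T^*\Xi$. Conditional on $A$, the quadratic form $\langle g_0,H^pg_0\rangle$ has mean $\epsilon^2r\operatorname{tr}H^{p+1}$ and variance $2\epsilon^4r\operatorname{tr}H^{2p+2}$.

By the Marchenko–Pastur theorem [2], the normalized spectral measure of $g_0$ under $H$ thus converges in moments to the law with density
$$\frac{\sqrt{4\rho-(\lambda-1-\rho)^2}}{2\pi\rho}.$$
This is a semicircle law. Its Jacobi matrix has diagonal $1+\rho$ and off-diagonal $\sqrt\rho$. The spectrum of $H$ lies within $o(1)$ of its support [11].

*CGIHT restarted.* For fixed $j$, the CG coefficients are continuous functions of finitely many moments. By the standard relation between CG and the Jacobi matrix [17], their limits satisfy
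$$\frac1{\alpha_0}=1+\rho,\qquad\beta_{j+1}=\rho\alpha_j^2,\qquad\frac1{\alpha_{j+1}}=1+\rho-\rho\alpha_j.$$
Hence $\alpha_j\to h_j/h_{j+1}$ and $\|g_j\|^2/\|g_0\|^2\to\rho^j/h_j^2$. Solving the recurrence in (4.1) gives $t_j=\sum_{i\le j}\|g_j\|^2/\|g_i\|^2$. Therefore $\omega_j=\alpha_jt_j\to\hat\omega_j$. Since $D_j=o(1)$, claim 1 follows from (2.1).

*NIHT.* Consider steepest descent on $T$, and put
$$u_l=g_l/\|g_l\|,\qquad\lambda_l=\langle u_l,Hu_l\rangle=1/\alpha_l,\qquad\tau_l=\|(H-\lambda_lI)u_l\|.$$
Then $(H-\lambda_lI)u_l=-\tau_lu_{l+1}$ and $u_{l+1}\perp u_l$. As observed by Akaike [1], this makes $\tau_l$ nondecreasing:
$$\tau_l=-\langle(H-\lambda_{l+1}I)u_{l+1},u_l\rangle\le\tau_{l+1}.$$
The semicircle law is symmetric about $1+\rho$. So for each fixed $l$ we have $\lambda_l\to1+\rho$, and $\tau_l^2$ tends to the ratio of its central moments of orders $2l+2$ and $2l$. That ratio tends to $4\rho$ as $l\to\infty$.

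Given $\zeta>0$, choose $l_0$ for which the ratio exceeds $4\rho-\zeta$. For all $l\ge l_0$ simultaneously,
$$4\rho-\zeta-o(1)\le\tau_l^2\le(\lambda_{\max}(H)-\lambda_l)(\lambda_l-\lambda_{\min}(H))\le4\rho-(\lambda_l-1-\rho)^2+o(1).$$
As $\zeta$ is arbitrary, $\sup_l|\alpha_l-1/(1+\rho)|\to0$.

Steepest descent decreases $\|A(X_l-\bar X)\|$, so $W_l=\bar X+\alpha_l\bar R+o(1)$ uniformly in $l$. If $\omega_c>1/(1+\rho)$, induction shows that NIHT never leaves $T$, and it converges to $\bar X$. If $\omega_c<1/(1+\rho)$, its first iteration selects $S$.

*CGIHT projected.* Along these iterates $\|\operatorname{Proj}_TR_l\|=o(1)$ uniformly in $l$. On the other hand,
$$\|R_l-\operatorname{Proj}_TP_l\|\ge\|\operatorname{Proj}_{T^c}R_l\|=\|\bar R\|-o(1),$$
which is bounded away from zero. So CGIHT projected takes an NIHT step at every iteration on $T$. ∎

## 5. Conclusion and future directions

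CG affects CGIHT restarted in two ways. On the support it accelerates the least squares solve. Outside the support it supplies a stepsize whose mean over a full run is $\operatorname{tr}(H^{-1})/k$. The second effect gives a mechanism for the ordering of algorithms observed in [7]. We have not computed the empirical phase transition curves themselves, which concern small $r$ and the standard initialization.

The main remaining question is whether Alg. 1 eventually stops changing support under the hypotheses of Theorem 2.6. It would also be useful to know how much of (2.2) survives rounding errors and early stopping. Finally, the unrestarted variants of CGIHT for compressed sensing and matrix completion also accumulate unprojected gradients, and their hidden stepsizes remain to be analyzed.
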